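# Statistical and computational thresholds for learning multi-type interacting particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-type interacting particle system, each ordered pair of $N$ agents in $\mathbb R^d$ interacts through one of $Q$ unknown kernels from a $K$-dimensional space. Estimators based on a low-rank relaxation need a number $M$ of snapshots at least linear in $N$. We show that for discrete networks this requirement is computational rather than statistical, and we locate where it ends. Let $B$ be the number of accurate binary digits in an observed velocity. On a complete network, the sharp statistical threshold is $MB=N\log_2Q/d$, and mixed-integer least squares attains it without knowing the kernels. Under the Learning With Errors assumption, no polynomial-time estimator beats random guessing when $M=o(N/\log N)$ and $MB\le N^{2-\varepsilon}$, even for two known kernels. In that setting the exponent $2$ is sharp. Finally, for fixed $K$ and $Q$, we recover the network, the types and arbitrary real kernels in polynomial time from only $KQ+1$ snapshots with polynomially many digits, however large $N$ is.

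## 1 Introduction

Agents in a biological or social group rarely obey a single interaction law. A cell may adhere to one neighbor and repel another, and an animal responds differently to its prey and to its own kind. Multi-type interacting particle systems describe this by attaching one of several kernels to each edge of a network. Learning such a system means finding real kernel coefficients together with a discrete label for each of about $N^2$ edges.

Lang, Wang, Lu and Maggioni [1] posed this mixed-integer problem. They relax it to low-rank matrix sensing and then recover the labels by clustering. Their guarantee assumes a restricted isometry property (RIP) at sample size of order $Q(N+K)\log(NK)$. Their experiments on complete networks indicate that the necessary sample size grows linearly in $N+K$.

A complete network has only $KQ$ real parameters, so counting dimensions does not explain this growth. It could come from the relaxation, from a lack of information, or from the cost of computation. In this paper we separate the three causes.

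### 1.1 Problem statement

We use the observation model analyzed in [1, Section 4.2], in any dimension $d$. A *snapshot* consists of random positions and the resulting noisy velocities:

$$
Y^{i,m}=\sum_{j\ne i}a_{ij}\,\Phi_{\kappa_{ij}}(X^{j,m}-X^{i,m})+\sigma\xi^{i,m},\qquad i\in[N],\ m\in[M]. \tag{1.1}
$$

The positions $X^{j,m}$ are independent with law $\mu$, and the $\xi^{i,m}$ are independent standard Gaussian vectors. We write $\sigma=2^{-B}$, where the integer $B$ is the *precision*.

The types are $\kappa_{ij}\in[Q]$, and the kernels are $\Phi_q=\sum_{k=1}^Kc_k^{(q)}\psi_k$ with $|\mathbf c^{(q)}|\le1$. The weights are nonnegative and satisfy $\sum_ja_{ij}^2=1$. We call the network *digital* if

$$
a_{ij}=w_{ij}/|\mathbf w_i|\quad\text{with integers }0\le w_{ij}\le2^N .
$$

This class includes *unweighted* networks, where $w_{ij}\in\{0,1\}$, and the *complete* network, where $w_{ij}=1$ for all $j\ne i$.

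**Assumption 1.1.** The law $\mu$ is uniform on $[0,1]^d$, and $\psi_k(r)=\phi_k(|r|)\,r/|r|$. The profiles $\phi_k$ are analytic near $[0,\sqrt d]$ and computable in time polynomial in the number of digits. The functions $1,\phi_1,\dots,\phi_K$ are linearly independent.

Fourier, polynomial and Gaussian dictionaries are examples. The assumption is in force everywhere except in Section 3.3 and Theorem 4.7.

### 1.2 Overview of the results

The governing quantity is $MB$, the number of digits observed per velocity coordinate. For two types on a complete network, with $M$ above a constant and $M=o(N/\log N)$, the results are as follows.

| Data | Recovery of the types |
|---|---|
| $MB\le(1-\varepsilon)N/d$ | Impossible, even with known kernels |
| $(M-C)B\ge(1+\varepsilon)N/d$ | Possible with unknown kernels |
| $MB\le N^{2-\varepsilon}$ | Not possible in polynomial time, under Learning With Errors |
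| $MB\ge CN^2$ | Polynomial time with known kernels |
| $MB\ge CN^{2KQ}$ | Polynomial time with unknown kernels |

In the second row the error tends to zero as $B\to\infty$, and recovery is exact once $B\ge C\log N$.

**Main contributions.**

1. *A sharp statistical threshold* (Theorem 4.4). Mixed-integer least squares attains the threshold $N\log_2Q/(dB)$, with no RIP assumption. For arbitrary real weights, $(1+\varepsilon)N/d$ snapshots suffice, with no factor of $Q$.
2. *Polynomial-time recovery from a bounded number of snapshots* (Theorem 4.6). For every digital network, type matrix and real coefficient matrix, $KQ+1$ sufficiently precise snapshots suffice. For grid positions and generic polynomial kernels, the running time is also polynomial in $K$ and $Q$ (Theorem 4.7).
3. *Average-case hardness* (Theorem 4.10). For every pair of distinct kernels in the dictionary's span and every precision $B\le N^{1-\varepsilon}$, an efficient estimator needs order $N/\log N$ snapshots. A linear sample size is therefore optimal among efficient methods up to a logarithm.

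The lattice algorithms require extremely precise data. The third result shows that this is unavoidable for any efficient method using so few snapshots.

### 1.3 Related work

**Learning kernels and networks.** Kernel estimation with known structure is developed in [4, 5]. Joint estimation with the network is studied in [2, 3], and latent edge types in [1]. The estimators in [1, 2] treat the edge variables as real numbers in their first stage.

**Thresholds for discrete signals.** With known kernels, one row of (1.1) resembles the pooled data problem [6, 7] and compressed sensing of discrete signals [8]. Our converse uses the usual capacity argument. The upper bound must also handle unknown kernels and the dependence created by the common reference agent.

**Lattice algorithms.** Lattice reduction [9] solves random subset sum problems with order $N^2$ digits [10, 11]. The closest algorithmic work is that of Gamarnik, Kızıldağ and Zadik [12], who recover a regression vector whose entries are rational or come from a *known* set of real numbers. The case $P=1$ of Theorem 4.6 is a variant of these results. In [13, 14], real unknowns are removed by linear elimination. In (1.1) the real unknowns multiply the integer ones, and we remove them using exterior powers. Encoding rational subspaces by exterior products is classical [15]. Algorithm 2 adapts the orthogonal lattice method of Nguyen and Stern [16].

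**Hardness from lattices.** Our reduction uses the lossy-matrix technique of [20, 21] and the digit-wise view of subset sums in [22]. Related reductions for regression and number partitioning appear in [23, 24]. Here the lossy matrix must be embedded in particle positions through a prescribed nonlinear kernel.

### 1.4 Notation

We set $n=N-1$ and $D=nK$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\lfloor\cdot\rceil$ denotes entrywise rounding. Unless stated otherwise, constants $C,c>0$ and $O(\cdot)$ may depend on $d,K,Q$, the dictionary and fixed parameters such as $\varepsilon$. They do not depend on $N,M,B$.

Section 2 describes the structure we exploit, and Section 3 gives the estimators. Section 4 proves the guarantees and lower bounds. Two analytic lemmas are proved in Appendix A.

## 2 Learning Framework

### 2.1 The embedding matrices

Following [1], let $\mathbf Z_i\in\mathbb R^{n\times K}$ have rows $a_{ij}\mathbf c^{(\kappa_{ij})}$, so that $\|\mathbf Z_i\|_F\le1$. Put $\Psi=[\psi_1,\dots,\psi_K]$. For a matrix $\Delta$ with rows $\Delta_j$, define

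$$
F_i^m(\Delta)=\sum_{j\ne i}\Psi(X^{j,m}-X^{i,m})\Delta_j\in\mathbb R^d .
$$

Then $Y^{i,m}=F_i^m(\mathbf Z_i)+\sigma\xi^{i,m}$.

It suffices to estimate these matrices. Let $z_{\min}$ be their smallest nonzero row norm, and let $\theta_{\min}$ be the smallest angle between two coefficient vectors. Suppose every row is estimated with error below $z_{\min}\theta_{\min}/(2\pi)$. Then the edges are the estimated rows of norm above $z_{\min}/2$. Two edges have the same type exactly when their estimated rows make an angle below $\theta_{\min}/2$.

On a complete network one can cluster by Euclidean distance instead, which only requires distinct kernels. Weights and kernels are then obtained from the factorization stage of [1], under its rank condition.

**Remark 2.1 (Limit of the relaxation).** The matrices $\mathbf u\mathbf c^{\mathrm T}$ with $\mathbf u\in\mathbb R^{n\times Q}$ form a space of dimension $n\operatorname{rank}(\mathbf c)$. If $Md$ is smaller, a nonzero member is annihilated by all $F_i^m$. Rank-$Q$ matrix sensing then cannot identify $\mathbf Z_i$, even without noise.

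### 2.2 Arithmetic rank

The relaxation discards the following property.

**Definition 2.2.** A vector $\mathbf z\in\mathbb R^D$ has *arithmetic rank at most $P$* if it lies in the real span of $P$ integer vectors whose entries are at most $2^N$ in absolute value.

For a digital network, $\mathbf z=\operatorname{vec}\mathbf Z_i$ satisfies

$$
\mathbf z=\frac1{|\mathbf w_i|}\sum_{q=1}^Q\sum_{k=1}^Kc_k^{(q)}\,\mathbf U_{qk},\qquad \mathbf U_{qk}=\big(w_{ij}\mathbf 1_{\{\kappa_{ij}=q\}}\big)_{j\ne i}\otimes\mathbf e_k . \tag{2.1}
$$

Its arithmetic rank is therefore at most $KQ$, whatever the real coefficients are.

### 2.3 Eliminating the kernels

Fix an agent. The first coordinate of its noiseless velocity is $y^m=\langle\mathbf b^m,\mathbf z\rangle$, where $\mathbf b^m\in\mathbb R^D$ lists the first coordinates of the vectors $\psi_k(X^{j,m}-X^{i,m})$.

Give the exterior power $\bigwedge^P\mathbb R^D$ its standard orthonormal basis. From a *batch* of $P+1$ snapshots, indexed by $0,\dots,P$, form

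$$
\mathbf g=\sum_{m=0}^P(-1)^m\,y^m\;\mathbf b^0\wedge\cdots\wedge\mathbf b^{m-1}\wedge\mathbf b^{m+1}\wedge\cdots\wedge\mathbf b^P . \tag{2.2}
$$

Laplace expansion of a determinant gives, for every $\omega\in\bigwedge^P\mathbb R^D$,

$$
\langle\mathbf g,\omega\rangle=\langle\mathbf z\wedge\omega,\ \mathbf b^0\wedge\cdots\wedge\mathbf b^P\rangle . \tag{2.3}
$$

If $\mathbf z$ lies in the span of $P$ independent integer vectors, their exterior product is thus an integer relation among the coordinates of $\mathbf g$. The unknown real coefficients do not appear in this relation.

There may be other relations, and they need not be exterior products of vectors. The next lemma makes any of them usable.

**Lemma 2.3.** Let $P<D$ and $0\ne\omega\in\bigwedge^P\mathbb R^D$. There is a $P$-dimensional subspace $\mathcal E_\omega$ such that

$$
\operatorname{dist}(\mathbf v,\mathcal E_\omega)\le\sqrt{P+1}\,\frac{|\mathbf v\wedge\omega|}{|\omega|}\qquad\text{for all }\mathbf v\in\mathbb R^D .
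$$

**Proof.** Normalize $|\omega|=1$. Let $\iota_{\mathbf v}$ be contraction with $\mathbf v$, the adjoint of $\mathbf v\wedge\cdot$. The identity $\iota_{\mathbf v}(\mathbf v\wedge\omega)+\mathbf v\wedge\iota_{\mathbf v}\omega=|\mathbf v|^2\omega$ gives

$$
|\mathbf v\wedge\omega|^2=|\mathbf v|^2-|\iota_{\mathbf v}\omega|^2 .
$$

The quadratic form $\mathbf v\mapsto|\iota_{\mathbf v}\omega|^2$ therefore has eigenvalues in $[0,1]$. Its trace is $P$, because each coordinate of $\omega$ has $P$ indices. Hence its $(P+1)$-st largest eigenvalue is at most $P/(P+1)$. Take $\mathcal E_\omega$ to be the span of the top $P$ eigenvectors. ∎

## 3 Algorithms

### 3.1 Mixed-integer least squares

Given a class of systems, the least-squares estimator minimizes

$$
\sum_{i=1}^N\sum_{m=1}^M|Y^{i,m}-F_i^m(\mathbf Z_i)|^2 \tag{3.1}
$$

over the embedding matrices of that class. This is the objective of [1] before relaxation. We make no claim about its running time.

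### 3.2 Lattice reduction in an exterior power

We use the following property of the LLL algorithm [9]. Given a basis of an integer lattice of rank $J$, it finds in polynomial time a basis $\mathbf v_1,\dots,\mathbf v_J$ such that

$$
\max_{l\le p}|\mathbf v_l|\le2^{J/2}\max_{l\le p}|\mathbf x_l| \tag{3.2}
$$

for all linearly independent lattice vectors $\mathbf x_1,\dots,\mathbf x_p$.

Both algorithms below treat each agent separately. They split the snapshots into $L=\lfloor M/(P+1)\rfloor$ disjoint batches. We write $\tilde y^m$ for the observed first velocity coordinate and $\tilde{\mathbf b}^m$ for the computed sensing vector, both rounded to accuracy $\sigma$.

> **Algorithm 1 (Exterior lattice reduction).**
>
> 1. For each batch $l$, compute $\tilde{\mathbf g}_l$ from (2.2) using $\tilde y^m$ and $\tilde{\mathbf b}^m$.
> 2. Apply LLL to the lattice
> $$\Big\{\big(\omega,\langle\lfloor\tilde{\mathbf g}_1/\sigma\rceil,\omega\rangle,\dots,\langle\lfloor\tilde{\mathbf g}_L/\sigma\rceil,\omega\rangle\big):\ \omega\in\textstyle\bigwedge^P\mathbb Z^D\Big\}.$$
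> Let $\hat\omega$ be the first component of the first reduced vector.
> 3. Return the minimizer $\hat{\mathbf z}$ of $|\mathbf v\wedge\hat\omega|^2+\sum_m(\langle\tilde{\mathbf b}^m,\mathbf v\rangle-\tilde y^m)^2$ over $\mathbf v\in\mathbb R^D$.

The lattice has rank $\binom DP$, and Step 3 is linear least squares. The running time is polynomial in $N$ and $B$ for fixed $P$.

### 3.3 Positions on a grid

Suppose now that $\psi_k(r)=|r|^{2k-2}r$ and that $\mu$ is uniform on $2^{-\beta}\{0,\dots,2^\beta-1\}^d$. The sensing vectors are then exact rationals, and the exterior power can be avoided. Set $P=KQ$ and $R_1=2^{C_1PK\beta}$, where $C_1$ is large and depends only on $d$.

> **Algorithm 2 (Two lattice reductions).**
>
> 1. In each batch $l$, for $p=1,\dots,P$, apply LLL to
> $$\Big\{\big(\mathbf u,\textstyle\sum_{m=0}^pu_m\lfloor\tilde y^m/\sigma\rceil\big):\mathbf u\in\mathbb Z^{p+1}\Big\}.$$
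> Stop at the first $p$ for which the first reduced vector has norm at most $R_1$. With its component $\mathbf u$, set $\mathbf v_l=\sum_mu_m\mathbf b^m$.
> 2. Compute a reduced basis of $\{\mathbf x\in\mathbb Z^D:\langle\mathbf v_l,\mathbf x\rangle=0\text{ for all }l\}$. Let $\mathcal E$ be the span of its first $p$ vectors, with $p$ taken from the first batch.
> 3. Return the vector $\hat{\mathbf z}\in\mathcal E$ that fits the first $p$ observations of that batch.

## 4 Theoretical Guarantees

### 4.1 Anti-concentration

In place of an RIP, we use the decay of characteristic functions. The proof of the first lemma is in Appendix A.1.

**Lemma 4.1.** There is $\gamma\in(0,1/2]$ such that, for $X\sim\mu$ and all $x\in[0,1]^d$, $t\in\mathbb R^d$ and $\mathbf c\in\mathbb R^K$,

$$
\big|\mathbb E\,e^{\mathrm i\,t\cdot\Psi(X-x)\mathbf c}\big|\le(1+|t|^2|\mathbf c|^2)^{-\gamma/2}.
$$

Let $n_0=\lceil(d+1)/\gamma\rceil$. A matrix is *$\tau$-spread* if it has $n_0$ disjoint groups of rows, each of Frobenius norm at least $\tau$.

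**Lemma 4.2.** Let $\Delta\ne0$. Statements (a) and (b) hold conditionally on $X^{i,m}$.

(a) For all $y\in\mathbb R$ and $s>0$, $\ \mathbb P\big(|\mathbf e_1\cdot F_i^m(\Delta)-y|\le s\|\Delta\|_F\big)\le Cs^\gamma$.

(b) If $\Delta$ is $\tau$-spread, then $F_i^m(\Delta)$ has a density bounded by $C\tau^{-d}$.

(c) If $\Delta$ is not $\tau$-spread, then $\Delta=\Delta'+\Delta''$, where $\Delta'$ has at most $n_0$ nonzero rows, $\|\Delta'\|_F\le\|\Delta\|_F$ and $\|\Delta''\|_F\le\sqrt{2n_0}\,\tau$.

**Proof.** Given $X^{i,m}$, the summands of $F_i^m(\Delta)$ are independent. Its characteristic function is therefore bounded by

$$
\prod_j(1+|t|^2|\Delta_j|^2)^{-\gamma/2}\le(1+|t|^2\|\Delta\|_F^2)^{-\gamma/2}.
$$

Esseen's inequality states that $\sup_y\mathbb P(|V-y|\le s)\le Cs\int_{|t|\le1/s}|\mathbb Ee^{\mathrm itV}|\,dt$ for a real random variable $V$. This gives (a).

For (b), apply the product bound to each group. This gives the integrable bound $(1+|t|^2\tau^2)^{-(d+1)/2}$, and Fourier inversion applies.

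For (c), let $\Delta'$ keep the rows of norm at least $\tau$. There are fewer than $n_0$ of them. Collect the other rows greedily into groups of squared norm in $[\tau^2,2\tau^2)$. Fewer than $n_0$ groups are completed, and the remainder has squared norm below $\tau^2$. ∎

**Lemma 4.3.** Let $s\ge0$. Let $\mathbf b^1,\dots,\mathbf b^r$ be independent, with $\mathbb P(|\langle\mathbf b^m,\mathbf v\rangle|\le s|\mathbf v|)\le p$ for all $\mathbf v\ne0$. If $T$ is a nonzero $r$-linear form with largest absolute coefficient $\|T\|_\infty$, then

$$
\mathbb P\big(|T(\mathbf b^1,\dots,\mathbf b^r)|\le s^r\|T\|_\infty\big)\le rp .
$$

**Proof.** Fix the last $r-1$ indices of a largest coefficient. The remaining vector has norm at least $\|T\|_\infty$. Thus $\|T(\mathbf b^1,\cdot,\dots,\cdot)\|_\infty>s\|T\|_\infty$ except with probability $p$. Condition on $\mathbf b^1$ and repeat. ∎

### 4.2 The statistical threshold

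**Theorem 4.4 (Statistical threshold).** Let $Q\ge2$, $\varepsilon\in(0,1)$ and

$$
M_*=\frac{N\log_2Q}{dB}.
$$

There are $C,c>0$ such that the following holds for $N,B\ge C$.

(i) Suppose that the true system belongs to one of the classes below and that $M$ is at least the listed value. With probability at least $1-e^{-cN}$, every minimizer of (3.1) over that class satisfies

$$
\frac1N\sum_{i}\|\hat{\mathbf Z}_i-\mathbf Z_i\|_F^2\le\sigma^c .
$$

| Class, with types and kernels unknown | Number of snapshots |
|---|---|
| Complete network | $(1+\varepsilon)M_*+C$ |
| Unknown unweighted network | $(1+\varepsilon)N\log_2(Q+1)/(dB)+C$ |
| Unknown real weights | $(1+\varepsilon)N/d$ |
| All blocks of Frobenius norm at most one | $(1+\varepsilon)NK/d$ |

(ii) Let the network be complete, the kernels known, and the types independent and uniform. If $M\le(1-\varepsilon)M_*$, every estimator misclassifies an expected fraction at least $c$ of the edges.

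For fixed distinct kernels on a complete network, part (i) and Section 2.1 give exact recovery of the types, up to relabeling, once $B\ge C\log N$. The last class in the table gives a convex program, so $O(N)$ snapshots always suffice for an efficient method.

The upper bound rests on the next proposition. Fix $i$, write $F=(F_i^m)_{m\le M}$, and set $\|v\|_M^2=M^{-1}\sum_m|v^m|^2$.

**Proposition 4.5.** Let $\eta\in(0,1/10)$ and $I=Md\log(1/\sigma)$. Let $\mathcal Z$ be a subset of the Frobenius unit ball that is covered by $\mathcal N$ balls of radius $\sigma$, and fix $\mathbf Z^*\in\mathcal Z$. Suppose that

$$
M,N,B\ge C,\qquad I\ge n/2,\qquad\log\mathcal N\le(1-5\eta)I .
$$

With probability at least $1-e^{-cN}$, every $\Delta\in\mathcal Z-\mathbf Z^*$ with $\|F(\Delta)\|_M\le\sigma^{1-\eta}$ satisfies $\|\Delta\|_F\le2\sigma^{\eta/4}$.

**Proof.** *Step 1: centering.* Let $\bar\Psi(x)=\mathbb E\,\Psi(X-x)$. For $\mathbf t\in\mathbb R^K$, define

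$$
H^m(\Delta,\mathbf t)=\sum_{j\ne i}\big[\Psi(X^{j,m}-X^{i,m})-\bar\Psi(X^{i,m})\big]\Delta_j+\bar\Psi(X^{i,m})\mathbf t .
$$

Then $F(\Delta)=H(\Delta,\sum_j\Delta_j)$, and $|\sum_j\Delta_j|\le2\sqrt n$ on $\mathcal Z-\mathbf Z^*$. Given $X^{i,m}$, the vector $H^m$ is a translate of $F_i^m(\Delta)$. So Lemma 4.2 also applies to it.

Condition on all $X^{i,m}$, and take unit vectors $u\in\mathbb R^{Md}$ and $\Delta\in\mathbb R^D$. The quantity $\sum_mu^m\cdot H^m(\Delta,0)$ is a sum of independent centered terms bounded by $C|u^m||\Delta_j|$. Hoeffding's inequality and $1/4$-nets of the two spheres show that, with probability at least $1-e^{-n}$,

$$
\|H(\Delta,\mathbf t)\|_M\le\Lambda(\|\Delta\|_F+|\mathbf t|)\quad\text{for all }\Delta,\mathbf t,\qquad\Lambda=C\big(1+\sqrt{n/M}\big). \tag{4.1}
$$

Since $I\ge n/2$, we have $\Lambda\le C\sqrt{\log(1/\sigma)}$. We work on the event (4.1) and put $\tau=\sigma^\eta$.

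*Step 2: spread differences.* The $\tau$-spread members of $\mathcal Z-\mathbf Z^*$ have a $2\sigma$-net consisting of at most $\mathcal N$ such members. The ball $|\mathbf t|\le2\sqrt n$ has a $\sigma$-net of size at most $(C\sqrt n/\sigma)^K\le e^{\eta I}$.

If a spread $\Delta$ satisfies $\|F(\Delta)\|_M\le\sigma^{1-\eta}$, then some pair of net points satisfies $\|H\|_M\le2\sigma^{1-\eta}$. For a fixed pair, $H$ has density at most $(C\tau^{-d})^M$ on $\mathbb R^{Md}$. The set $\{\|v\|_M\le2\sigma^{1-\eta}\}$ has volume at most $(C\sigma^{1-\eta})^{Md}$. The probability for this pair is therefore at most

$$
(C\sigma^{1-2\eta})^{Md}\le e^{-(1-3\eta)I}.
$$

The union over the nets has probability at most $e^{-\eta I}$.

*Step 3: concentrated differences.* Suppose $\Delta$ is not spread, $\|F(\Delta)\|_M\le\sigma^{1-\eta}$ and $\|\Delta\|_F>2\sigma^{\eta/4}$. Decompose it by Lemma 4.2(c), and put $\mathbf t=\sum_j\Delta_j$. Then

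$$
\sigma^{\eta/4}\le\|\Delta'\|_F\le2,\qquad\|H(\Delta',\mathbf t)\|_M\le\sigma^{1-\eta}+\Lambda\sqrt{2n_0}\,\tau\le\sigma^{\eta/2}.
$$

Consider all pairs $(\Delta',\mathbf t)$ with at most $n_0$ nonzero rows, the stated bounds on $\|\Delta'\|_F$, and $|\mathbf t|\le2\sqrt n$. This set has a $\sigma$-net of at most $(n/\sigma)^C$ of its own points. Some net point must satisfy $\|H\|_M\le2\sigma^{\eta/2}$, so $|H^m|\le3\sigma^{\eta/2}$ for at least half of the snapshots.

By Lemma 4.2(a), for a fixed net point this has probability at most

$$
2^M(C\sigma^{\gamma\eta/4})^{M/2}\le\sigma^{\gamma\eta M/10}.
$$

Since $M$ and $N$ are large and $I\ge n/2$, the union has probability at most $e^{-cI}$. ∎

**Proof of Theorem 4.4.** (i) Changing each $\mathbf c^{(q)}$ by at most $\delta$ changes $\mathbf Z_i$ by at most $\delta$ in Frobenius norm. The same is true for a change of $\mathbf a_i$. The four classes of blocks thus have covering numbers at most

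$$
Q^n(3/\sigma)^{KQ},\qquad(Q+1)^n(3/\sigma)^{KQ},\qquad Q^n(6/\sigma)^{n+KQ},\qquad(3/\sigma)^{nK}.
$$

Choose $\eta$ with $(1-5\eta)(1+\varepsilon)\ge1+\varepsilon/2$. Proposition 4.5 then applies in each case, and a union bound makes it hold for all agents.

With probability at least $1-e^{-cN}$, we have $\sum_{i,m}|\xi^{i,m}|^2\le2dMN$. Put $\Delta^{(i)}=\hat{\mathbf Z}_i-\mathbf Z_i$. Minimality and the triangle inequality give

$$
\frac1N\sum_i\|F_i(\Delta^{(i)})\|_M^2\le8d\sigma^2 .
$$

So at most a fraction $8d\sigma^{2\eta}$ of the agents have $\|F_i(\Delta^{(i)})\|_M>\sigma^{1-\eta}$. These agents have error at most $2$, and the others have error at most $2\sigma^{\eta/4}$. The mean squared error is at most $32d\sigma^{2\eta}+4\sigma^{\eta/2}\le\sigma^{\eta/4}$.

(ii) Given the positions, only the velocities of agent $i$ carry information about the row $\kappa_i$. Revealing the number of edges of each type in this row costs at most $Q\log N$ nats. It also determines the sum of the rows of $\mathbf Z_i$.

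After subtracting the resulting known term, the observations are $H^m(\mathbf Z_i,0)+\sigma\xi^{i,m}$, and $\mathbb E|H^m(\mathbf Z_i,0)|^2\le C$. By the Gaussian maximum-entropy bound, the mutual information between $\kappa_i$ and the data is at most

$$
Q\log N+\frac{Md}2\log(1+C/\sigma^2)\le(1-\varepsilon/2)\,n\log Q .
$$

The conditional entropies of the $n$ labels therefore sum to at least $(\varepsilon/2)n\log Q$. Let $p$ be their average error probability, and let $h_2$ be the binary entropy. Fano's inequality and concavity give $h_2(p)+p\log Q\ge(\varepsilon/2)\log Q$. Hence $p\ge c$. ∎

### 4.3 Recovery in polynomial time

**Theorem 4.6 (A bounded number of snapshots suffices).** Fix $P\ge1$. There is $C_*$ with the following property. Suppose each $\operatorname{vec}\mathbf Z_i$ has norm at most one and arithmetic rank at most $P$, and

$$
N\ge C_*,\qquad P+1\le M\le N,\qquad MB\ge C_*N^{2P}.
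$$

Then, with probability at least $1-2^{-N}$, Algorithm 1 returns estimates with

$$
\max_i\|\hat{\mathbf Z}_i-\mathbf Z_i\|_F\le\sqrt\sigma .
$$

In particular, this holds with $P=KQ$ and $M=KQ+1$ for every digital network, every type matrix and all real kernel coefficients.

**Proof.** Fix an agent and put $J=N^P$. The implied constants below do not depend on $C_*$. The hypotheses give $B\ge C_*J$ and $LB\ge C_*J^2/(2P+2)$.

We have $|\mathbf b^m|\le C\sqrt N$. Except with probability $2^{-3N}$, all errors in $\tilde y^m$ and $\tilde{\mathbf b}^m$ are at most $\delta=2^N\sigma$. This is the only property of the noise that we use. It implies

$$
\big|\lfloor\tilde{\mathbf g}_l/\sigma\rceil-\mathbf g_l/\sigma\big|\le2^{O(N)}. \tag{4.2}
$$

*Step 1: the algorithm finds an approximate relation.* Take the integer vectors of Definition 2.2. By discarding some and adding coordinate vectors, we may assume they are $P$ independent vectors. Their exterior product $\omega^*$ is nonzero, has norm $2^{O(N)}$, and satisfies $\mathbf z\wedge\omega^*=0$.

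By (2.3) and (4.2), the lattice has a nonzero vector of norm $2^{O(N)}$. Its rank is $O(J)$. By (3.2) and (4.2), there is a deterministic $R=2^{O(J)}$ such that

$$
1\le|\hat\omega|\le R,\qquad\max_l|\langle\mathbf g_l,\hat\omega\rangle|\le R\sigma . \tag{4.3}
$$

*Step 2: bounds that hold for every possible output.* Put $s=\sigma^{1/(8P+4)}$. Fix a nonzero integer $\omega$ with $|\omega|\le R$, and an orthonormal basis $\mathbf f_1,\dots,\mathbf f_P$ of $\mathcal E_\omega$. Consider the events

$$
\max_l|\langle\mathbf g_l,\omega\rangle|\ge N^{-C}s^{P+1}|\mathbf z\wedge\omega|, \tag{4.4}
$$

$$
\big|\det(\langle\mathbf b^m,\mathbf f_p\rangle)_{m,p=1}^P\big|\ge N^{-C}s^P\quad\text{in some batch}. \tag{4.5}
$$

Within a batch, both quantities are multilinear forms in the sensing vectors. Up to sign, their nonzero coefficients are the coordinates of $\mathbf z\wedge\omega$ and of the unit vector $\mathbf f_1\wedge\dots\wedge\mathbf f_P$. Event (4.4) is trivial if $\mathbf z\wedge\omega=0$.

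By Lemmas 4.2(a) and 4.3 and independence of the batches, each event fails with probability at most $(Cs^\gamma)^L$. There are $2^{O(J^2)}$ choices of $\omega$. For large $C_*$, both events hold for all of them except with probability $2^{-3N}$.

In particular they hold for $\hat\omega$. Combining (4.3) and (4.4) gives

$$
|\mathbf z\wedge\hat\omega|\le2^{O(J)}\sigma s^{-P-1}. \tag{4.6}
$$

*Step 3: stability of the final least squares.* Define

$$
\|\mathbf v\|_*^2=|\mathbf v\wedge\hat\omega|^2+\sum_m\langle\tilde{\mathbf b}^m,\mathbf v\rangle^2 .
$$

Write $\mathbf v=\mathbf v'+\mathbf v''$ with $\mathbf v'\in\mathcal E_{\hat\omega}$ and $\mathbf v''\perp\mathcal E_{\hat\omega}$. Lemma 2.3 gives $|\mathbf v''|\le\sqrt{P+1}\,\|\mathbf v\|_*$.

The matrix in (4.5) has norm $O(\sqrt N)$, so its smallest singular value is at least $N^{-C}s^P$. Therefore

$$
N^{-C}s^P|\mathbf v'|\le\Big(\sum_m\langle\mathbf b^m,\mathbf v'\rangle^2\Big)^{1/2}\le\|\mathbf v\|_*+\sqrt M\,\delta|\mathbf v|+CN|\mathbf v''| .
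$$

Since $B\ge C_*J$, the term containing $\delta$ can be absorbed. We obtain $|\mathbf v|\le N^Cs^{-P}\|\mathbf v\|_*$.

By (4.6), the square root of the objective at $\mathbf z$ is at most $2^{O(J)}\sigma s^{-P-1}$. By minimality, $\|\hat{\mathbf z}-\mathbf z\|_*$ is at most twice this value. Hence

$$
|\hat{\mathbf z}-\mathbf z|\le2^{O(J)}\sigma s^{-2P-1}=2^{O(J)}\sigma^{3/4}\le\sqrt\sigma .
$$

A union bound over the agents completes the proof. ∎

On a grid, $K$ and $Q$ leave the exponent, at the cost of excluding a small set of kernels.

**Theorem 4.7 (Fully polynomial recovery on a grid).** Consider the setting of Section 3.3 with $K\le N$, $Q<n$ and $1\le L\le D$. There is $C_*$, depending only on $d$, such that the following holds if

$$
N\ge C_*,\qquad\beta\ge C_*D^2/L,\qquad B\ge C_*KP^2\beta .
$$

Outside a set of coefficient matrices of relative volume at most $2^{-N}$, and for every digital network and type matrix, Algorithm 2 achieves $\max_i\|\hat{\mathbf Z}_i-\mathbf Z_i\|_F\le\sqrt\sigma$ with probability at least $1-2^{-N}$. Its running time is polynomial in $N,K,Q,B$.

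For fixed $K$ and $Q$, the conditions can be met with $MB=O(N^2)$.

**Proof.** Constants in this proof depend only on $d$. Fix an agent. As before, we may assume $|\tilde y^m-y^m|\le2^N\sigma$. Note that $\beta\ge N$.

Let $\mathbf U\in\mathbb Z^{D\times P'}$ have the nonzero vectors in (2.1) as columns. They have disjoint supports, so they are independent. We have $\mathbf z=\mathbf U\mathbf c'/|\mathbf w_i|$ for a subvector $\mathbf c'$ of $\mathbf c$.

For $\mathbf v\ne0$, the function $\langle\mathbf b^m,\mathbf v\rangle$ is a nonzero polynomial of degree below $2K$ in the positions. By the Schwartz–Zippel lemma it vanishes with probability at most $2K2^{-\beta}$. By Lemma 4.3 with $s=0$, a nonzero multilinear form in one batch vanishes with probability at most $2^{-\beta/2}$.

*Step 1.* In a batch, let $\mathbf A$ be the integer matrix with rows $2^{(2K-1)\beta}(\mathbf b^m)^{\mathrm T}\mathbf U$, for $m=0,\dots,P'$. Its entries have size $2^{O(K\beta)}$. Except with probability $L2^{-\beta/2}$, its first $P'$ rows are independent in every batch.

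The left kernel of $\mathbf A$ is then spanned by its cofactor vector $\mathbf u^*$, which has norm $2^{O(PK\beta)}$. Since $\sum_mu_m^*y^m=0$, property (3.2) shows that the search stops at some $p\le P'$, provided $C_1$ is large.

Pad the accepted vector $\mathbf u\ne0$ with zeros, and set $\nu=\mathbf A^{\mathrm T}\mathbf u$. This is an integer vector with

$$
|\nu|\le R_2:=2^{O(PK\beta)},\qquad|\langle\nu,\mathbf c'\rangle|\le2^{O(PK\beta)}\sigma\le\sqrt\sigma .
$$

Exclude those $\mathbf c$ for which some nonzero $\nu\in\mathbb Z^P$ with $|\nu|\le R_2$ satisfies $|\langle\nu,\mathbf c\rangle|\le\sqrt\sigma$. Each such slab has volume at most $2^P\sqrt\sigma$ in $[-1,1]^P$. The admissible coefficients contain a cube of volume $2^PK^{-P/2}$. The excluded relative volume is thus at most $(3R_2\sqrt K)^P\sqrt\sigma\le2^{-N}$.

For all other $\mathbf c$ we get $\nu=0$. Hence $p=P'$ and $\mathbf u$ is parallel to $\mathbf u^*$.

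*Step 2.* By cofactor expansion, $\langle\mathbf v_l,\mathbf x\rangle$ is a nonzero multiple of

$$
\langle\mathbf U_1\wedge\dots\wedge\mathbf U_{P'}\wedge\mathbf x,\ \mathbf b^0\wedge\dots\wedge\mathbf b^{P'}\rangle .
$$

So the columns of $\mathbf U$ belong to the second lattice. By (3.2), its first $P'$ reduced vectors have norm $2^{O(D)}$.

For a fixed $\mathbf x$ outside the span of $\mathbf U$, the displayed form vanishes in all batches with probability at most $2^{-\beta L/2}$. There are $2^{O(D^2)}$ integer vectors of norm $2^{O(D)}$. Except with probability $2^{-3N}$, we conclude that $\mathcal E=\operatorname{span}\mathbf U$.

*Step 3.* The first $P'$ rows of $\mathbf A$ form an invertible integer matrix. By Cramer's rule its inverse has norm $2^{O(PK\beta)}$. Hence $|\hat{\mathbf z}-\mathbf z|\le2^{O(PK\beta)}\sigma\le\sqrt\sigma$.

A union bound over the agents gives the stated probability. All lattices have rank at most $D$, and integer kernels are computable in polynomial time. ∎

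### 4.4 Computational hardness

We use the Learning With Errors assumption [17] with subexponential modulus and short secrets.

**Assumption 4.8 (LWE).** Fix any $\alpha\in(0,1)$. Let $q=2^{\lceil k^\alpha\rceil}$, let $r$ be polynomially bounded in $k$, and let $\mathbf S\in\mathbb Z_q^{r\times k}$ be uniform. Let $\mathbf x\in\mathbb Z^k$ and $\mathbf e\in\mathbb Z^r$ have independent entries obtained by rounding $\mathcal N(0,k^2)$. Then polynomial-size circuits distinguish $(\mathbf S,\mathbf S\mathbf x+\mathbf e\bmod q)$ from uniform only with advantage $k^{-\omega(1)}$.

Short secrets are no easier than uniform ones [18]. The assumption is supported by quantum reductions from worst-case lattice problems [17, 19].

The next lemma lets us write prescribed digits into the value of a kernel. Its proof is in Appendix A.2.

**Lemma 4.9.** Let $\Gamma$ be a nonzero kernel in the span of the dictionary. There are a power of two $h\in[N^{-C},1]$ and an efficient randomized procedure with the following properties. Given $x\in[0,1]^d$ and $v\in[0,1)^d$, it either fails or returns $X\in[0,1]^d$ and $\ell\in\mathbb Z^d$ such that

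$$
\Gamma(X-x)=h(\ell+v).
$$

The failure event does not depend on $v$ and has probability $O(N^{-4})$. If $v$ is uniform, the law of $X$ is within $O(N^{-4})$ of $\mu$ in total variation.

Here and below, real numbers are computed to polynomially many digits.

**Theorem 4.10 (Hardness).** Suppose Assumption 4.8 holds. Fix $\varepsilon\in(0,1)$ and any two distinct kernels $\Phi_1,\Phi_2$ in the span of the dictionary. Let the network be complete and the types independent and uniform. If $MB\le N^{2-\varepsilon}$, then every polynomial-time estimator, even one that knows the kernels, labels correctly an expected fraction of the edges at most

$$
\frac12+C\sqrt{\frac{M\log N}{N}}+o(1).
$$

The constant $C$ may depend on the kernels, but not on $B$.

**Proof.** We may assume $M\le N$. Write $\bar\Phi=(\Phi_1+\Phi_2)/2$ and $\Gamma=(\Phi_1-\Phi_2)/2$. Take $k=\lceil N^{1-\varepsilon/4}\rceil$ and $\alpha=1-\varepsilon/4$, so that $\log_2q\ge N^{1-\varepsilon/2}$. Set

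$$
T=\Big\lceil\frac{B+4\log_2N}{\log_2q}\Big\rceil,\qquad r=MdT\le2dM+dN^{1-\varepsilon/2}. \tag{4.7}
$$

*Step 1: a test built from the estimator.* The test receives a matrix $\mathbf G\in\{0,\dots,q-1\}^{r\times n}$. It chooses a uniformly random edge $(i,j_0)$, indexes the columns of $\mathbf G$ by $j\ne i$, and samples $X^{i,m}\sim\mu$.

For each $j\ne i$ and each $m$, it forms $v_j^m\in[0,1)^d$. The first $T$ base-$q$ digits of each coordinate are read from column $j$, and the later digits are random. Each entry of $\mathbf G$ is used once. Lemma 4.9 gives positions with

$$
\Gamma(X^{j,m}-X^{i,m})=h(\ell_j^m+v_j^m).
$$

If any call fails, the test outputs a coin flip.

The test draws all the types and generates the velocities of the agents other than $i$ from (1.1). Encode the types in row $i$ by $\zeta\in\{\pm1\}^n$, and let $\bar v_j^m$ be $v_j^m$ truncated to $T$ digits. For agent $i$ the test uses

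$$
\tilde Y^{i,m}=\frac1{\sqrt n}\Big[\sum_j\bar\Phi(X^{j,m}-X^{i,m})+h\sum_j\zeta_j(\ell_j^m+\bar v_j^m)\Big]+\sigma\xi^{i,m}.
$$

It computes this from the exact integer vectors $\sum_j\zeta_j\ell_j^m$ and $\mathbf G\zeta$, with no other use of $\zeta$. It runs the estimator and accepts if edge $(i,j_0)$ is labeled correctly.

*Step 2: uniform input.* Suppose $\mathbf G$ is uniform. The positions are then within $O(MnN^{-4})$ of their correct law in total variation. Truncation shifts the mean of the velocity vector by at most $\sqrt{Mnd}\,q^{-T}\le\sqrt{Mnd}\,N^{-4}\sigma$. This changes its Gaussian law by $o(1)$.

If the estimator reads $p$ digits of each number, the test computes $p+B+N$ digits. In the true model each scalar observation has density at most $1/\sigma$. So numerical error changes the digits read with probability $o(1)$. The acceptance probability therefore equals the estimator's expected accuracy, up to $o(1)$.

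*Step 3: structured input.* Suppose $\mathbf G=\mathbf S\mathbf A+\mathbf E\bmod q$, where $\mathbf S$ is uniform and $\mathbf A\in\mathbb Z^{k\times n}$ and $\mathbf E\in\mathbb Z^{r\times n}$ have independent rounded $\mathcal N(0,k^2)$ entries. With probability $1-o(1)$, all these entries are at most $N^2$ in absolute value.

Condition on these matrices and on all randomness except $\zeta$ and $j_0$. The integer vector $\mathbf G\zeta$ is determined by its residue and its quotient modulo $q$. The estimator's output therefore depends on $\zeta$ only through

$$
\mathbf A\zeta,\qquad\mathbf E\zeta,\qquad\lfloor\mathbf G\zeta/q\rfloor,\qquad\Big(\sum_j\zeta_j\ell_j^m\Big)_{m\le M}.
$$

These are $k+2r+Md$ integers of size at most $N^C$. In particular, their size does not grow with $q$. By (4.7), their joint entropy is at most $CM\log N+o(N)$.

Let $I_j$ be the mutual information between $\zeta_j$ and the output. The signs are independent, so $\sum_jI_j\le CM\log N+o(N)$. By Pinsker's inequality, label $j$ is correct with probability at most $1/2+\sqrt{I_j/2}$. Averaging over $j_0$ bounds the acceptance probability by $1/2+C\sqrt{M\log N/N}+o(1)$.

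*Step 4: comparison.* Replace the columns of a uniform $\mathbf G$ by structured columns one at a time. Since $N$ is polynomial in $k$, Assumption 4.8 applies to each replacement. The acceptance probabilities in Steps 2 and 3 differ by $o(1)$, which proves the theorem. ∎

The gap is already present at polynomially small noise. Take $B=\lceil A\log_2N\rceil$ with a large constant $A$, and $M=\lceil2N/(dB)\rceil$. Least squares then recovers every type, while efficient estimators have accuracy at most $1/2+C/\sqrt A+o(1)$.

### 4.5 The phase diagram

**Corollary 4.11.** Consider two distinct known kernels on a complete network with independent uniform types. Let $M=\lceil N^s\rceil$ and $B=\lceil N^t\rceil$, with $0<s<1$ and $t>0$. As $N\to\infty$, exact recovery of the types with probability tending to one is

- impossible if $s+t<1$;
- possible if $1<s+t<2$, but not in polynomial time under Assumption 4.8;
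- possible in polynomial time if $s+t>2$.

**Proof.** The first two statements follow from Theorems 4.4 and 4.10. For the third, subtract the known contribution of $\bar\Phi$ and use the dictionary $\{\Gamma\}$. The unknown vector is $\zeta/\sqrt n$, which has arithmetic rank one. Apply Theorem 4.6 with $P=1$. ∎

## 5 Conclusion

Discrete edge types can be identified from about $N\log_2Q/d$ digits per velocity coordinate, and unknown kernels do not change this threshold to first order. Under a standard lattice assumption, efficient recovery requires either nearly $N$ snapshots or nearly $N^2$ digits. With polynomially many digits, $KQ+1$ snapshots suffice for efficient joint recovery.

Several questions remain open. For unknown kernels and continuous positions, our bounds place the computational threshold between $N^{2-\varepsilon}$ and $N^{2KQ}$ digits. At moderate precision, a factor $\log N$ separates the hardness bound from the linear upper bound. Our analysis also does not cover compactly supported splines or dependent observations along a trajectory.

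## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

By scaling, take $|\mathbf c|=1$ and $t=\lambda u$ with $|u|=1$ and $\lambda\ge0$. The profile $\phi=\sum_kc_k\phi_k$ is analytic and nonconstant. By compactness there is $k_0\ge2$ such that

$$
\max_{1\le k\le k_0}|\phi^{(k)}(\rho)|\ge c\qquad\text{for all }|\mathbf c|=1,\ \rho\in[0,\sqrt d].
$$

Split $[0,\sqrt d]$ into a bounded number of intervals, on each of which one of these derivatives stays away from zero. Apply van der Corput's lemma [25, Chapter VIII], or integration by parts when $k=1$. This gives

$$
\Big|\int_0^Re^{\mathrm is\phi(\rho)}\rho^{d-1}\,d\rho\Big|\le C|s|^{-1/k_0}\qquad(0\le R\le\sqrt d).
$$

The cube is star-shaped about $x$. In polar coordinates centered at $x$, the characteristic function is therefore bounded by

$$
C\int_{S^{d-1}}|\lambda\,u\cdot\theta|^{-1/k_0}\,d\theta\le C\lambda^{-1/k_0}.
$$

This proves the claim for $\lambda\ge\lambda_1$, with $\lambda_1$ large and $\gamma$ small.

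The decay shows that $u\cdot\Psi(X-x)\mathbf c$ is never almost surely constant. It is uniformly bounded, and its variance is continuous in $(x,u,\mathbf c)$ and hence bounded below. So the modulus of the characteristic function is at most $1-c\lambda^2$ for $\lambda\le\lambda_0$.

If the modulus equaled one at some $\lambda>0$, it would equal one at every integer multiple of $\lambda$, contradicting the decay. By compactness it is uniformly below one on $[\lambda_0,\lambda_1]$. Decreasing $\gamma$ covers all three ranges. ∎

### A.2 Proof of Lemma 4.9

Let $\phi$ be the profile of $\Gamma$, and put $\delta=N^{-4}$. The function $\rho\,\phi(\rho)\phi'(\rho)$ has finitely many zeros in $[0,\sqrt d]$, each of finite order.

Draw $X_0\sim\mu$. Fail if $X_0$ is within $\delta$ of the boundary of the cube, or if $|X_0-x|$ is within $\delta$ of one of these zeros. This has probability $O(\delta)$. Call the remaining points *good*.

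The singular values of $\nabla\Gamma$ at radius $\rho$ are $|\phi'(\rho)|$ and, when $d\ge2$, $|\phi(\rho)|/\rho$. Write $f=\Gamma(\cdot-x)$. There is a fixed power $E\ge1/\delta$ of $N$ that bounds $\|\nabla f\|$, $\|(\nabla f)^{-1}\|$ and $\|\nabla^2f\|$ within distance $\delta/2$ of every good point.

On the ball $\mathcal U$ of radius $E^{-4}$ about $X_0$, it follows that

$$
\|\nabla f(X_0)^{-1}\nabla f-\mathrm{Id}\|\le E^{-2}.
$$

Thus $f$ is injective on $\mathcal U$, and its Jacobian is constant there up to a factor $1+O(\delta)$. Its image contains the ball of radius $E^{-5}/2$ about $f(X_0)$, and $\partial\mathcal U$ is mapped outside that ball.

Choose a power of two $h\in(E^{-6}/2,E^{-6}]$, and let $\ell=\lfloor f(X_0)/h\rfloor$. Return the unique $X\in\mathcal U$ with $f(X)=h(\ell+v)$. The contraction

$$
X\mapsto X-\nabla f(X_0)^{-1}\big(f(X)-h(\ell+v)\big)
$$

computes it to polynomially many digits in polynomial time.

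As $v$ ranges over $[0,1)^d$, the point $X$ ranges over the connected component of $f^{-1}\big(h(\ell+[0,1)^d)\big)$ that contains $X_0$. Call this component a *cell*. Any two cells are equal or disjoint. If $v$ is uniform, the Jacobian bound shows that $X$ is within $O(\delta)$ of uniform on its cell.

Now consider an ideal procedure that resamples $X_0$ uniformly within its cell when that cell contains a good point, and otherwise keeps $X_0$. It preserves $\mu$ exactly. The actual procedure differs from it by $O(\delta)$ in total variation. ∎

## References

1. Q. Lang, X. Wang, F. Lu, M. Maggioni. Learning multi-type heterogeneous interacting particle systems. arXiv:2602.03954, 2026.
2. Q. Lang, X. Wang, F. Lu, M. Maggioni. Interacting particle systems on networks: joint inference of the network and the interaction kernel. arXiv:2402.08412, 2024.
3. D. Liu, T. Gao, J. Duan. Joint discovery of graph structure and dynamics in stochastic interacting particle systems. arXiv:2606.18279, 2026.
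4. F. Lu, M. Zhong, S. Tang, M. Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. *PNAS*, 2019.
5. F. Lu, M. Maggioni, S. Tang. Learning interaction kernels in heterogeneous systems of agents from multiple trajectories. *JMLR*, 2021.
6. A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, M. I. Jordan. Decoding from pooled data: sharp information-theoretic bounds. *SIAM J. Math. Data Sci.*, 2019.
7. J. Scarlett, V. Cevher. Phase transitions in the pooled data problem. *NeurIPS*, 2017.
8. Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory*, 2012.
9. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
10. J. C. Lagarias, A. M. Odlyzko. Solving low-density subset sum problems. *J. ACM*, 1985.
11. A. M. Frieze. On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM J. Comput.*, 1986.
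12. D. Gamarnik, E. C. Kızıldağ, I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Trans. Inform. Theory*, 2021.
13. I. Zadik, M. J. Song, A. S. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.
14. I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. *COLT*, 2022.
15. W. M. Schmidt. On heights of algebraic subspaces and Diophantine approximations. *Ann. of Math.*, 1967.
16. P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*, 1999.
17. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
18. B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.
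19. C. Peikert, O. Regev, N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.
20. S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. *ICS*, 2010.
21. D. Micciancio, C. Peikert. Hardness of SIS and LWE with small parameters. *CRYPTO*, 2013.
22. V. Lyubashevsky, A. Palacio, G. Segev. Public-key cryptographic primitives provably as secure as subset sum. *TCC*, 2010.
23. A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*, 2024.
24. N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. *STOC*, 2025.
25. E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
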